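# The Price of an Unknown Partner in Covariance Adaptive Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed confidence best arm identification with $K$ dependent arms that can be queried simultaneously. Saad, Blanchard and Verzelen showed that each arm can be eliminated at the cost of its cheapest comparison with a better arm, without knowledge of the covariance, up to a factor that contains $\log(K/\delta)$. For independent arms, the dependence on $K$ in such factors can be removed. We prove that here it cannot, and we determine how far it can be reduced. Up to an iterated logarithm of the gaps, the optimal factor is $\sqrt{\log(1/\delta)\log(K/\delta)}$ for bounded rewards and $\log K/\log\big(1+\frac{\log K}{\log(1/\delta)}\big)$ for Gaussian rewards. At fixed confidence these are of order $\sqrt{\log K}$ and $\log K/\log\log K$. The lower bounds apply to all algorithms. The upper bounds come from a new procedure that uses a union bound over pairs for a pilot sample only, and then compares groups of arms along a tree.

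## 1 Introduction and setting

In best arm identification (BAI), a learner samples $K$ reward distributions in order to find the one with the largest mean. We work in the model of Saad, Blanchard and Verzelen [17]. An instance is a joint distribution $\nu$ of $(X_1,\dots,X_K)$, with means $\mu_1,\dots,\mu_K$. In round $t$ the learner chooses a nonempty set $C_t\subseteq[K]$ and then observes the corresponding coordinates of a new reward vector.

**Assumption 1.** The reward vectors are i.i.d. across rounds, and the best arm $i^*$ is unique.

**Assumption 2-B.** $\nu$ is supported on $[0,1]^K$.

**Assumption 2-G.** $\nu$ is Gaussian.

The learner's cost is the number of queries $N=\sum_t|C_t|$. An algorithm is *$\delta$-sound* on a class of instances if, on each of them, it stops and outputs $i^*$ with probability at least $1-\delta$.

We write $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$ and $V_{ij}=\operatorname{Var}(X_i-X_j)$. The function $d(i,j)=\sqrt{V_{ij}}$ is a pseudo-metric. The letters $c,C$ denote positive numerical constants that may change from line to line.

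## 2 Motivation and main contributions

For $i\neq i^*$, let $\lambda_i=\min_{j:\mu_j>\mu_i}V_{ij}/(\mu_j-\mu_i)^2$. The complexities introduced in [17] are

$$
H_B=\sum_{i\ne i^*}\min_{j:\mu_j>\mu_i}\Big\{\frac{V_{ij}}{(\mu_j-\mu_i)^2}+\frac1{\mu_j-\mu_i}\Big\},\qquad H_G=\sum_{i\ne i^*}(\lambda_i\vee1).
$$

Each arm is charged for a comparison with its best *partner* $j$. Theorems 4.1 and 5.1 of [17] state that, with probability at least $1-\delta$,

$$
N\le C\,H\log(K\Lambda/\delta). \tag{1}
$$

Here $H=H_B$ for bounded rewards, $H=H_G$ for Gaussian rewards, and $\Lambda$ is the largest summand of $H$. The lower bounds in [17] carry the factor $\log(1/\delta)$ only.

The $\log K$ in (1) comes from a union bound, and experience with independent arms suggests that it is an artifact. However, the learner is not told the partners. This leads to our question:

> *How much does it cost not to know which arm to compare with?*

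Consider an informal example. All rewards are zero except in a fraction $v$ of *active* rounds, in which $\sqrt K$ *leaders* flip independent coins. Each remaining suboptimal arm is a slightly degraded copy of an unknown leader, with a mean smaller by $\Delta$.

If its leader were known, such an arm would cost $\log(1/\delta)/\Delta$ queries. The learner can search for the leader, gaining one bit per active round, at cost $(\log K)/v$. It can also ignore the correlation, at cost $v\log(1/\delta)/\Delta^2$. For the worst $v$, both options cost $\sqrt{\log K\log(1/\delta)}/\Delta$.

We show that no algorithm does better on this example, and that no example is substantially worse. Define

$$
F_B=\sqrt{\log(1/\delta)\log(K/\delta)},\qquad F_G=\frac{\log K}{\log\big(1+\frac{\log K}{\log(1/\delta)}\big)}.
$$

* **Lower bounds (Section 6).** Every $\delta$-sound algorithm needs $c\,H_BF_B$ queries on some Bernoulli instance, and $c\,H_GF_G$ queries on some Gaussian instance.
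* **Upper bounds (Sections 4 and 5).** Both rates are attained on all instances, without knowledge of the covariance, up to an iterated logarithm of the gaps.

Thus, at fixed confidence, the term $\log K$ in (1) can be replaced by essentially its square root for bounded rewards. For Gaussian rewards it can be improved by a factor $\log\log K$ and no more.

## 3 Related work

**Removing the union bound.** For independent arms, median elimination [4], exponential-gap elimination [9] and lil'UCB [8] avoid the factor $\log K$. The remaining overhead is described by an iterated logarithm and the gap entropy [1, 2, 20]. Lu, Tao and Zhang [14] remove $\log K$ for independent bounded arms even when the variances are unknown. Theorem 6.1 shows that the analogue of their result for $H_B$ is false. In linear bandits, where the geometry is known, Gaussian widths can replace the union bound [10]. Other lower bounds specific to moderate confidence appear in [18].

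**Unknown correlations.** The closest work is [17], and we know of no earlier improvement of the factor in (1). Estimating variances of differences from a pilot sample is classical in ranking and selection [12]. Ma et al. [15] adapt to the unknown correlation between each arm and a given proxy, so no partner has to be found in their model.

**Techniques.** Our tree is inspired by generic chaining [19] and multilevel Monte Carlo [6]. Knockout tournaments with growing sample sizes go back to [5], and our outer loop follows [9]. The lower bounds combine the second moment method for mixtures [7] with the usual change of measure [11]. The need for about $\log K$ nats to recognize a correlated partner is familiar from database alignment [3].

## 4 Algorithm and main theorem for bounded variables

Once the union bound is dropped, some comparisons will be wrong. An arm's only good partner may then be discarded too early, so we do not rely on partners remaining available. We compare arms along a tree built from the estimated distances.

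The basic operation is the median-of-means estimator. For $t\ge1$, $\mathrm{Diff}(i,j,t,\eta)$ queries $\{i,j\}$ in $\lceil8\log(1/\eta)\rceil$ blocks of $\lceil4t\rceil$ fresh rounds. It returns a median of the block averages of $X_i-X_j$. Its error is at most $d(i,j)/\sqrt t$ with probability at least $1-\eta$ (Lemma B.1).

Algorithm 1 receives a set $S$ of candidates, a pseudo-metric $D$ on $S$, and a map $\pi_0:S\to S$ that is the identity on its image $T_0$. In this section $\pi_0$ is the identity on all of $S$.

---

**Algorithm 1: $\mathrm{Prune}(S,D,\pi_0,\varepsilon,\eta)$**

1. **Tree.** Let $L\ge1$ be the least integer with $\operatorname{diam}_D(S)\le4^L\varepsilon$. Choose nonempty sets $T_1,\dots,T_{L-1}\subseteq S$ that minimize $B=\sum_{k=1}^{L-1}16^k(|T_k|-1)$ subject to
$$
\sum_{k=1}^{L-1}4^{-k}D(i,T_k)\le\varepsilon\quad\text{for all }i\in S. \tag{2}
$$
Let $T_L=\{o\}$ for any $o\in S$. For $k<L$, let $p_k$ map each point of $T_k$ to a nearest point of $T_{k+1}$, and set $\pi_{k+1}=p_k\circ\pi_k$. Write $e_k(i)=D(i,\pi_k(i))$.

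   The nonempty sets $\pi_k^{-1}(u)$ are the *cells* of level $k$, and $u$ is the cell's *center*. The cells form a tree whose root is the level-$L$ cell $S$. If $|T_0|=1$, return $S$.

2. **Champions.** The champion of a level-0 cell is its center, with bonus $b=0$. For $k=1,\dots,L$, the champion $w(A)$ of a level-$k$ cell $A$ is the winner of a knockout tournament among the champions of its children.

   In tournament round $q=1,2,\dots$, pair the remaining players, with at most one bye. Put $t=16^kq^2(q+1)^2$ and $\omega(w)=e_k(w)/\sqrt t$. In a match between $w$ and $w'$, player $w$ wins if
$$
\mathrm{Diff}(w,w',t,2^{-q}\eta)+b(w)+\omega(w)\ge b(w')+\omega(w'),
$$
and $w'$ wins otherwise. The winner's bonus increases by twice its own $\omega$.

3. **Scores.** For each cell $A$, of level $k$ and center $u$, compute $\mathrm{Diff}(w(A),u,16^k,\eta)$. If $k<L$, also compute its *link* $\mathrm{Diff}(u,p_k(u),16^{k+1},\eta)$. The score $\hat m(A)$ is the first quantity plus the links of $A$ and of its ancestors below level $L$.

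4. **Deletion.** Delete every cell with $\hat m(A)<\hat m(S)-29\varepsilon$. Return the arms that belong to no deleted cell.

---

For $r\ge1$, put $x_r=\log(r/\delta)$, $y_r=\log(4K^2r^2/\delta)$ and $\eta_r=16^{-8}\delta/r^4$.

---

**Algorithm 2: Chained-BAI**

Set $S_1=[K]$. For $r=1,2,\dots$, while $|S_r|>1$:

1. Query $S_r$ jointly for $n_r+1$ rounds, where $n_r=\lceil4^r\sqrt{x_ry_r}\rceil$. Let $\hat d(i,j)^2$ be the unbiased sample variance of $X_i-X_j$ on these rounds.
2. Set $D_r(i,j)=\min\{1,\hat d(i,j)+\sqrt{8y_r/n_r}\}$ for $i\ne j$, and $D_r(i,i)=0$.
3. Set $S_{r+1}=\mathrm{Prune}(S_r,D_r,\mathrm{id},4^{-r},\eta_r)$.

Output the remaining arm, or any arm if none remains.

---

Let $\sigma=1$ in the bounded case and $\sigma=\max_{i,j}d(i,j)$ in the Gaussian case. Define

$$
\ell_i=\log(1/\delta)+\log\log(e+\sigma/\Delta_i),\qquad \ell=\max_{i\ne i^*}\ell_i .
$$

**Theorem 4.1.** *Under Assumptions 1 and 2-B, let $\delta\le1/4$. With probability at least $1-\delta$, Algorithm 2 outputs $i^*$ and*

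$$
N\le C\sum_{i\ne i^*}\Big\{\lambda_i\ell_i+\frac{\sqrt{\ell_i(\ell_i+\log K)}}{\Delta_i}\Big\}\le C\,H_B\sqrt{\ell(\ell+\log K)}. \tag{3}
$$

**Summary of the proof.** The bonuses ensure that each champion is likely to be within $O(\varepsilon)$ of the best arm in its cell, even when the players have very different variances. A cell without a nearly optimal arm is therefore deleted with high probability, whatever its size.

We then build a feasible tree for the next stage from the few surviving bad cells and the partner chains of the nearly optimal arms. This gives a contracting recursion for the cost.

Finally, a pilot of length $n$ inflates distances by about $\sqrt{\log(K/\delta)/n}$. This adds about $\log(1/\delta)\log(K/\delta)/(n\varepsilon^2)$ queries per arm. Balancing this amount against $n$ gives the square root.

**Remark 1.** Since $\Lambda\ge1/\Delta_{\min}$, bound (3) is never larger than (1), up to a constant. Its variance term has no factor depending on $K$. If $\delta\le1/\log(e+1/\Delta_{\min})$, it gives $N\le CH_BF_B$.

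**Remark 2.** If the $V_{ij}$ are given, one can skip the pilots and take $D_r=d$. The same analysis then yields $N\le CH_B\ell$ (Appendix D). The dependence on $K$ is therefore a price of adaptation.

**Remark 3.** Our guarantees concern the number of queries. The constants are not optimized, and we make no claim about the running time of the minimization in Step 1.

## 5 Algorithm and main theorem for Gaussian distributions

Gaussian sample variances have multiplicative errors, so one pilot suffices. We allow it to be shorter than $\log(K/\delta)$ by a factor $s\ge1$.

Query all arms for $n+1$ rounds, where $n=\lceil\log(4K^2/\delta)/s\rceil$. Compute the empirical means $\hat\mu_i$ and the distances $\hat d$ as above, and put

$$
D=e^{2s}\hat d,\qquad\theta=\sqrt{2s},\qquad S_1=\{i:\hat\mu_j-\hat\mu_i\le\theta D(i,j)\text{ for all }j\}.
$$

Let $\varepsilon_0=\operatorname{diam}_D(S_1)$ and $\varepsilon_r=4^{-r}\varepsilon_0$. If $\varepsilon_0=0$, output any arm of $S_1$. Otherwise, for $r=1,2,\dots$, while $|S_r|>1$:

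1. Take a maximal set $T_0\subseteq S_r$ whose pairwise $D$-distances exceed $\varepsilon_r/(2\theta)$. Let $\pi_0$ map each arm to a nearest point of $T_0$.
2. Set $S_{r+1}=\mathrm{Prune}(S_r,D,\pi_0,\varepsilon_r,\eta_r)$.

The output is as in Algorithm 2. For $h\ge K$, define $\tau(h)=\dfrac{K\log K}{h\log(1/\delta)}$.

**Theorem 5.1.** *Under Assumptions 1 and 2-G, let $\delta\le1/4$ and $s\ge1$. With probability at least $1-\delta$, this algorithm outputs $i^*$ and*

$$
N\le C\Big\{\frac{K\log(K/\delta)}s+e^{5s}\sum_{i\ne i^*}(\lambda_i\vee1)\ell_i\Big\}. \tag{4}
$$

*The choice $s=1+\frac1{10}\log(1+\tau(K))$, which uses no knowledge of the instance, gives*

$$
N\le C\,H_G\Big\{F_G+\sqrt{1+\tau(K)}\,\log\log(e+\sigma/\Delta_{\min})\Big\}. \tag{5}
$$

*On instances with $H_G\le h$, the choice $s=1+\frac1{10}\log(1+\tau(h))$ gives*

$$
N\le C\,\frac{\ell}{\log(1/\delta)}\cdot\frac{K\log K}{\log(1+\tau(h))}. \tag{6}
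$$

For fixed $\delta$, bound (5) is $O(H_G\log K/\log\log K)$ whenever $\log\log(e+\sigma/\Delta_{\min})\le\sqrt{\log K}/\log\log K$. For large $K$, this includes all instances with $\sigma/\Delta_{\min}$ polynomial in $K$.

## 6 Lower bounds

Both theorems concern arbitrary randomized algorithms, including those that use convex combinations or regression. They hold with probability at least $1/2$, and hence also in expectation.

**Theorem 6.1.** *Let $K\ge1024$, $\delta\le1/16$ and $0<\Delta\le\frac18\sqrt{\log(1/\delta)/\log(K/\delta)}$. For every algorithm that is $\delta$-sound on distributions over $\{0,1\}^K$, there is such a distribution, with all positive gaps in $\{\Delta,3\Delta\}$ and $H_B\le2K/\Delta$, on which*

$$
\mathbb P\Big(N\ge c\,\frac K\Delta\sqrt{\log(1/\delta)\log(K/\delta)}\Big)\ge\frac12 .
$$

The gaps may be arbitrarily small. The loss is therefore multiplicative: no additive term depending only on $K$ and $\delta$ can account for it. The bound matches (3) up to a constant when $\delta\le1/\log(e+1/\Delta)$. In general it matches after $\delta$ is replaced by $\delta/\log(e+1/\Delta)$.

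**Theorem 6.2.** *Let $K\ge1024$, $\delta\le1/16$ and $h\ge2K$. For every algorithm that is $\delta$-sound on Gaussian instances, there is a Gaussian instance, with $H_G\le h$ and $\sigma^2/\Delta_{\min}^2\le h/K+\log K$, on which*

$$
\mathbb P\Big(N\ge c\,\frac{K\log K}{\log(1+\tau(h))}\Big)\ge\frac12 .
$$

This matches (6) for every $h$, up to the factor $\ell/\log(1/\delta)$. Taking $h=2K$ gives $N\ge cH_GF_G$. At fixed $\delta$, over instances with $\sigma/\Delta_{\min}\le K$, the optimal factor in front of $H_G$ is thus exactly of order $\log K/\log\log K$.

In contrast with the bounded case, the Gaussian price is additive. By (4) with $s=1$, it disappears once $H_G\log(1/\delta)\ge K\log K$.

## 7 Conclusion and future directions

We have determined, up to an iterated logarithm, the best factor by which the complexities of [17] can be multiplied. We do not know whether the iterated logarithm in (3) must appear under the square root with $\log K$, or whether it can be made additive. Our optimality statements are also worst-case relative to $H_B$ and $H_G$, and particular instances can be easier. Finally, Algorithm 1 needs only finite variances, so it is natural to ask for the sharp price under sub-Gaussian or moment assumptions.

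---

# Supplementary material

## A Notation

* $\gamma=16^{-6}$, $\mu^*=\mu_{i^*}$, and $m(A)=\max_{i\in A}\mu_i$.
* $G(\varepsilon)=\{i\in[K]:\Delta_i\le64\varepsilon\}$ and $\Phi(\varepsilon)=\varepsilon^{-1}\sum_{i\in G(\varepsilon)\setminus\{i^*\}}\lambda_i\Delta_i$.
* The *weight* of a call to Prune is $W=|T_0|-1+B$.
* $R_k$ is the set of centers of the level-$k$ cells that are disjoint from $G(\varepsilon)$ and are not deleted. We set $R_k=\emptyset$ for $k>L$.
* A call to Prune is *admissible* if $i^*\in S$, $D\ge d$ on $S$, and
$$
D(i,\pi_0(i))\le\varepsilon,\qquad|\mu_i-\mu_{\pi_0(i)}|\le\varepsilon\qquad\text{for all }i\in S. \tag{7}
$$
* In both algorithms $\varepsilon_r=4^{-r}\varepsilon_0$, with $\varepsilon_0=1$ in the bounded case. We put $G_0=[K]$ and $G_r=G(\varepsilon_r)$ for $r\ge1$.
* For $i\ne i^*$, $r_i$ is the first $r\ge1$ with $i\notin G_r$. Thus $r_i\le4+\log_+(\varepsilon_0/\Delta_i)$.

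Since $\delta\le1/4$, we have $1\le x_r\le x_{r+1}\le2x_r$ and $\log(1/\eta_r)\le Cx_r$.

## B Concentration lemmas

Call an execution of $\mathrm{Diff}(i,j,t,\eta)$ *accurate* if its output is within $d(i,j)/\sqrt t$ of $\mu_i-\mu_j$.

**Lemma B.1.** *For $\eta\le1/2$, an execution uses at most $Ct\log(1/\eta)$ queries. Conditionally on the past, it is accurate with probability at least $1-\eta$.*

*Proof.* By Chebyshev's inequality, a block errs by more than $d(i,j)/\sqrt t$ with probability at most $1/4$. By Hoeffding's inequality, at least half of $p$ blocks do so with probability at most $e^{-p/8}$. ∎

**Lemma B.2.** *In Algorithm 2, each $D_r$ is a pseudo-metric. With probability at least $1-\delta/2$, we have $d\le D_r\le d+\alpha_r$ on $S_r$ for all $r$, where $\alpha_r=2\sqrt{8y_r/n_r}$.*

*Proof.* The function $\hat d$ is a multiple of the Euclidean distance between centered samples. Adding a constant off the diagonal and truncating at $1$ preserve the triangle inequality.

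Theorem 10 of [16] states that, for $n+1$ i.i.d. variables in $[0,1]$, the sample and true standard deviations differ by more than $\sqrt{2y/n}$ with probability at most $2e^{-y}$. Apply it to $(1+X_i-X_j)/2$, conditionally on $S_r$. Then $|\hat d-d|\le\sqrt{8y_r/n_r}$ for all pairs, except with probability $K^2e^{-y_r}=\delta/(4r^2)$. Sum over $r$ and use $d\le1$. ∎

**Lemma B.3.** *For the Gaussian pilot, let $\beta=e^{2s}\sqrt{5s}$. With probability at least $1-\delta/2$, we have $d\le D\le\beta d$, $i^*\in S_1$, and $|\mu_i-\mu_j|\le2\theta D(i,j)$ for all $i,j\in S_1$.*

*Proof.* Let $y=\log(4K^2/\delta)$, so that $y\le sn$. For a pair with $d(i,j)>0$, the ratio $n\hat d^2/d^2$ has law $\chi_n^2$. Chernoff's bound gives

$$
\mathbb P(\chi_n^2\le ne^{-4s})\le(e^{1-4s})^{n/2}\le e^{-y}.
$$

The inequality $\mathbb P(\chi^2_n\ge n+2\sqrt{ny}+2y)\le e^{-y}$ of [13] gives $\mathbb P(\chi_n^2\ge5sn)\le e^{-y}$. The error of $\hat\mu_i-\hat\mu_j$ exceeds $\theta d(i,j)$ with probability at most $2e^{-y}$. Pairs with $d(i,j)=0$ have no error.

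The total failure probability is at most $2K^2e^{-y}=\delta/2$. Outside this event $d\le D\le\beta d$, and every estimated mean difference has error at most $\theta D(i,j)$. The last two claims follow from the definition of $S_1$. ∎

## C Key lemmas

**Lemma C.1.** *An admissible call to Prune with $\eta\le1/2$ uses at most $CW\log(1/\eta)$ queries, and*

$$
\sum_{k=0}^L4^{-k}e_k(i)\le6\varepsilon\qquad\text{for all }i\in S. \tag{8}
$$

*Proof.* We have $e_{k+1}(i)\le e_k(i)+D(\pi_k(i),T_{k+1})\le2e_k(i)+D(i,T_{k+1})$. Let $E$ be the sum in (8). By (7), (2) and the choice of $L$, we get $E\le\varepsilon+E/2+2\varepsilon$. This proves (8).

If $|T_0|=1$, no query is made. Otherwise $W\ge1$. A tournament with $p$ players has at most $p2^{1-q}$ matches in round $q$, so at level $k$ it costs at most $Cp16^k\log(1/\eta)$. There are at most $|T_k|$ cells of level $k$. Steps 2 and 3 therefore cost at most

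$$
C\log(1/\eta)\sum_{k=0}^L16^k|T_k|\le C\log(1/\eta)(W+16^L).
$$

It remains to check that $16^L\le256W$. This is clear for $L\le2$. If $L\ge3$ and $|T_{L-2}|=1$, then (2) gives $\operatorname{diam}_D(S)\le2\cdot4^{L-2}\varepsilon$, contradicting the minimality of $L$. Hence $B\ge16^{L-2}$. ∎

**Lemma C.2.** *Let $S'$ be the output of an admissible call, and let $G=G(\varepsilon)$. With probability at least $1-18L^2\eta/\gamma$,*

$$
i^*\in S',\qquad|S'\setminus G|\le\gamma|S\setminus G|,\qquad\sum_{k\ge0}16^k|R_k|\le\gamma W. \tag{9}
$$

*Proof.* If $|T_0|=1$, then (7) gives $S\subseteq G$, and (9) is trivial. Otherwise, fix a cell $A$ of level $k$.

*Champions.* Two players in a match share a center, so an accurate match has error at most $\omega(w)+\omega(w')$. If $w$ wins such a match, then, with the bonuses taken before the match,

$$
\mu_w+b(w)+2\omega(w)\ge\mu_{w'}+b(w').
$$

The symmetric inequality holds if $w'$ wins. Thus the winner's new value of $\mu+b$ is at least the old value of either player. Since $\sum_q1/(q(q+1))=1$, bound (8) shows that no bonus ever exceeds $12\varepsilon$.

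Let $i$ be a best arm of $A$. Follow $\pi_0(i)$ through the tournaments, switching to the winner after each match. This path contains at most one match per level and tournament round. All its matches are therefore accurate with probability at least $1-L\eta$. In that case, by (7) and because $w(A)\in A$,

$$
m(A)-13\varepsilon\le\mu_{w(A)}\le m(A).
$$

*Scores.* Write $w=w(A)$. The centers of $A$ and its ancestors are $\pi_k(w),\dots,\pi_L(w)$, so the differences estimated in $\hat m(A)$ telescope to $\mu_w-\mu_o$. At most $L+1$ executions are involved. If they are all accurate, (8) bounds the error by

$$
4^{-k}e_k(w)+\sum_{j=k}^{L-1}4^{-j-1}\big(e_j(w)+e_{j+1}(w)\big)\le8\varepsilon .
$$

Hence, for each fixed cell, with probability at least $1-3L\eta$,

$$
m(A)-21\varepsilon\le\hat m(A)+\mu_o\le m(A)+8\varepsilon. \tag{10}
$$

*Deletion.* If (10) holds for the $L+1$ cells containing $i^*$, none of them is deleted. So $\mathbb P(i^*\notin S')\le6L^2\eta$.

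If $m(A)<\mu^*-58\varepsilon$, and (10) holds for $A$ and for the root, then $A$ is deleted. Such a cell thus escapes deletion with probability at most $6L\eta$. This applies to every cell disjoint from $G$. By (7), it also applies to the level-0 cell of every arm outside $G$.

At most $|T_k|-1$ cells of level $k$ are disjoint from $G$, since one cell contains $i^*$. Consequently

$$
\mathbb E|S'\setminus G|\le6L\eta|S\setminus G|,\qquad\mathbb E\sum_k16^k|R_k|\le6L\eta W.
$$

Two applications of Markov's inequality finish the proof. ∎

The next lemma converts partner chains into covering sets.

**Lemma C.3.** *For $\varepsilon,z>0$, there are sets $U_1,U_2,\dots\subseteq[K]$, each containing $i^*$, such that*

$$
\max_{a\in G(\varepsilon)}\sum_{k\ge1}4^{-k}d(a,U_k)\le\frac\varepsilon z,\qquad\sum_{k\ge1}16^k(|U_k|-1)\le Cz^2\Phi(\varepsilon).
$$

*Proof.* For $i\in G(\varepsilon)\setminus\{i^*\}$, let $j(i)$ attain the minimum defining $\lambda_i$. Then $d(i,j(i))=\sqrt{\lambda_i}(\Delta_i-\Delta_{j(i)})$. Put $t_i=(22z)^2\lambda_i\Delta_i/\varepsilon$, and let $U_k$ consist of $i^*$ and those $i$ with $t_i\ge16^k$. The second sum in the statement is at most $\frac{16}{15}\sum_it_i$, as required.

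The path $a,j(a),j(j(a)),\dots$ stays in $G(\varepsilon)$ and ends at $i^*$. Hence $d(a,U_k)\le\sum_id(i,j(i))\mathbf 1\{t_i<16^k\}$, where the sum runs over the points $i\ne i^*$ of this path. Multiply by $4^{-k}$ and sum over $k$. A point with $\lambda_i=0$ contributes nothing. Any other point contributes at most

$$
\frac43\cdot\frac{d(i,j(i))}{\sqrt{t_i}}=\frac43\cdot\frac{\sqrt\varepsilon}{22z}\cdot\frac{\Delta_i-\Delta_{j(i)}}{\sqrt{\Delta_i}}\le\frac83\cdot\frac{\sqrt\varepsilon}{22z}\Big(\sqrt{\Delta_i}-\sqrt{\Delta_{j(i)}}\Big).
$$

These terms telescope, and $\sqrt{\Delta_a}\le8\sqrt\varepsilon$. ∎

**Lemma C.4.** *Let $\rho$ be a pseudo-metric on $[K]$ with $d\le\rho\le\beta d$. Consider an admissible call with $D\ge\rho$ whose output $S'$ satisfies (9). Suppose it is followed by an admissible call on $S'$ with $\varepsilon'=\varepsilon/4$ and $D'\le\rho+\alpha$. With primes denoting the second call,*

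$$
W'\le\frac W{16}+C\Big(1+\frac{\alpha^2}{\varepsilon'^2}\Big)(|T_0'|-1)+C\beta^2\Phi(\varepsilon).
$$

*Proof.* We construct a feasible solution of (2) for the second call. Take the sets $U_k$ of Lemma C.3 with $z=64\beta$. For $k\ge5$, let $Y_k=U_k\cup R_{k-5}$.

Fix $i\in S'$. Let $k_1$ be the lowest level of the first tree at which the cell of $i$ meets $G(\varepsilon)$, and pick $a$ in the intersection. This level exists because the root contains $i^*$.

* If $k-5<k_1$, then $\pi_{k-5}(i)\in R_{k-5}$, so $\rho(i,Y_k)\le e_{k-5}(i)$.
* If $k-5\ge k_1$, then $\rho(i,Y_k)\le e_{k_1}(i)+e_{k_1}(a)+\rho(a,U_k)$.

Applying (8) to $i$ and to $a$ gives

$$
\sum_{k\ge5}4^{-k}\rho(i,Y_k)\le4^{-5}\cdot\frac43\cdot12\varepsilon+\frac\varepsilon{64}=\frac{\varepsilon'}8 .
$$

Obtain $Y_k'$ by moving each point of $Y_k$ to a $\rho$-nearest point of $S'$. Then $\rho(i,Y_k')\le2\rho(i,Y_k)$ for all $i\in S'$.

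Let $k_2\ge5$ be the least integer with $4^{-k_2}\alpha\le\varepsilon'/4$. Use the set $T_0'$ at levels $1\le k<k_2$, and the set $Y_k'$ at levels $k\ge k_2$. The low levels contribute at most $\varepsilon'/3$ to (2), by (7). The high levels contribute at most $\varepsilon'/4+\frac43 4^{-k_2}\alpha\le\varepsilon'/4+\varepsilon'/3$. These sets are therefore feasible, and

$$
B'\le16^{k_2}(|T_0'|-1)+\sum_k16^k(|U_k|-1)+16^5\sum_k16^k|R_k| .
$$

We have $16^{k_2}\le16^5+(16\alpha/\varepsilon')^2$. The second term is bounded by Lemma C.3, and the last is at most $W/16$ by (9). ∎

We now sum over stages. Write $T_{0,r}$ and $W_r$ for the set $T_0$ and the weight at stage $r$, and let $J_r=|S_r\setminus G_{r-1}|$.

**Lemma C.5.** *The following holds outside an event of probability at most $\delta/2$. Suppose that $i^*\in S_1$ and that $\rho$ is a pseudo-metric with $d\le\rho\le\beta d$. Suppose also that every executed stage satisfies (7) and $\rho\le D_r\le\min\{\rho+\alpha_r,\varepsilon_0\}$ on $S_r$. Then the loop ends with $\{i^*\}$, and*

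$$
J_r\le\sum_{i:r_i<r}\gamma^{r-r_i},\qquad|S_r|-1\le\sum_{i\ne i^*}\gamma^{(r-r_i)_+}. \tag{11}
$$

*Moreover, the total number of queries made by Prune is at most*

$$
C\sum_rx_r\Big(1+\frac{\alpha_r^2}{\varepsilon_r^2}\Big)(|T_{0,r}|-1)+C\beta^2\sum_{i\ne i^*}\lambda_ix_{r_i}. \tag{12}
$$

*Proof.* Exclude the event that some stage $r$ is admissible, has depth $L\le r$, and violates (9). By Lemma C.2, applied conditionally on the past, its probability is at most $\sum_r18r^2\eta_r/\gamma\le\delta/2$. The condition $D_r\le\varepsilon_0$ implies $L\le r$. By induction, every stage is then admissible and satisfies (9).

We have $J_1=0$ and $J_{r+1}\le\gamma|S_r\setminus G_r|\le\gamma\big(J_r+|\{i:r_i=r\}|\big)$. This gives the first bound in (11). Adding $|G_{r-1}|-1=|\{i:r_i\ge r\}|$ gives the second. Its right side tends to zero, so the loop ends.

Since $\Delta_i\le64\varepsilon_r$ for $1\le r<r_i$, a geometric summation gives

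$$
\sum_{r\ge1}x_{r+1}\Phi(\varepsilon_r)=\sum_{i\ne i^*}\lambda_i\sum_{1\le r<r_i}x_{r+1}\frac{\Delta_i}{\varepsilon_r}\le C\sum_{i\ne i^*}\lambda_ix_{r_i}. \tag{13}
$$

The first stage has $L=1$, so $W_1=|T_{0,1}|-1$. Multiply the bound of Lemma C.4 on $W_{r+1}$ by $x_{r+1}$, and sum over the finitely many stages. Because $x_{r+1}W_r/16\le x_rW_r/8$, the terms involving $W_r$ can be absorbed on the left. With (13), this bounds $\sum_rx_rW_r$ by (12). Lemma C.1 concludes the proof. ∎

## D Proof of Theorem 4.1

By Lemma B.2, with probability at least $1-\delta$ the conclusions of Lemma C.5 hold with $\rho=d$, $\beta=1$ and $T_{0,r}=S_r$.

Let $f_r=4^r\sqrt{x_ry_r}$. The choice of $n_r$ gives $x_r(1+\alpha_r^2/\varepsilon_r^2)\le33f_r$. The pilot of stage $r$ costs $(n_r+1)|S_r|\le Cf_r(|S_r|-1)$. By (11) and (12),

$$
N\le C\sum_{i\ne i^*}\Big\{\lambda_ix_{r_i}+\sum_{r\ge1}f_r\gamma^{(r-r_i)_+}\Big\}\le C\sum_{i\ne i^*}\{\lambda_ix_{r_i}+f_{r_i}\},
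$$

where we used $4\le f_{r+1}/f_r\le8$. Now $4^{r_i}\le256/\Delta_i$, $x_{r_i}\le C\ell_i$ and $y_{r_i}\le C(\ell_i+\log K)$. This proves the first inequality in (3). The second follows from $\sum_{i\neq i^*}(\lambda_i+1/\Delta_i)\le H_B$. ∎

For Remark 2, take $\alpha_r=0$. Then (11) and (12) give $N\le C\sum_{i\neq i^*}(\lambda_i+r_i)x_{r_i}$, and $r_i\le C/\Delta_i$.

## E Proof of Theorem 5.1

Work on the event of Lemma B.3. If $\varepsilon_0=0$, then $S_1=\{i^*\}$ and only the pilot is paid for.

Otherwise, maximality of $T_{0,r}$ gives $D(i,\pi_0(i))\le\varepsilon_r/(2\theta)$ for all $i\in S_r$. Together with Lemma B.3, this implies (7). So, with overall probability at least $1-\delta$, the conclusions of Lemma C.5 hold with $\rho=D$ and $\alpha_r=0$.

We next bound $|T_{0,r}|$. Trivially $|T_{0,1}|\le K$. For $r\ge2$, apply Lemma C.3 at scale $\varepsilon_{r-1}$ with $z=64\theta\beta$. Every $a\in G_{r-1}$ then satisfies

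$$
D(a,U_1)\le4\beta\varepsilon_{r-1}/z=\varepsilon_r/(4\theta).
$$

Distinct points of $T_{0,r}\cap G_{r-1}$ therefore have distinct nearest points in $U_1$. Hence

$$
|T_{0,r}|-1\le J_r+|U_1|-1\le J_r+C\theta^2\beta^2\Phi(\varepsilon_{r-1}).
$$

By (11), $\sum_rx_rJ_r\le C\sum_ix_{r_i}$. Combining this with (12) and (13) gives

$$
N\le K(n+1)+C\sum_{i\ne i^*}(1+\theta^2\beta^2\lambda_i)x_{r_i}.
$$

Since $\varepsilon_0\le\beta\sigma$, we have $x_{r_i}\le Cs\ell_i$. Also $s\theta^2\beta^2=10s^3e^{4s}\le Ce^{5s}$. This proves (4).

Now take $s=1+\frac1{10}\log(1+\tau)$ with $\tau=\tau(h)$. Using $K\le2H_G$, bound (4) becomes

$$
N\le C\Big\{\frac{K\log K}{\log(1+\tau)}+\sqrt{1+\tau}\,H_G\,\ell\Big\}.
$$

The inequality $\log(1+\tau)\le\tau/\sqrt{1+\tau}$ shows that $\sqrt{1+\tau}\,h\log(1/\delta)\le K\log K/\log(1+\tau)$. Taking $h=K$ gives (5), and assuming $H_G\le h$ gives (6). ∎

## F Proofs of Theorems 6.1 and 6.2

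### F.1 A common construction

Let $M=\lfloor\sqrt K\rfloor\ge32$. Arms $2,\dots,M+1$ are *leaders*. Arms $M+2,\dots,K$ are *followers*, and there are at least $K/2$ of them.

Fix $v\in(0,1]$, a random pair $(Z,Y)$ with marginals $P_Z,P_Y$, and two laws $Q_1,Q_2$ such that

$$
\mathbb EY<\mathbb EZ<\operatorname{mean}(Q_1)<\operatorname{mean}(Q_2).
$$

Given an assignment $\mathbf a$ of a leader $a_i$ to each follower $i$, define $\nu_{\mathbf a}$ as follows. With probability $1-v$, all rewards are zero. Otherwise the round is *active*, and:

* arm 1 has law $Q_1$ and the leaders have law $P_Z$, all independently;
* given these rewards, the followers are independent, and $X_i$ has the law of $Y$ given $Z=X_{a_i}$.

Arm 1 is the unique best arm of $\nu_{\mathbf a}$. Let $f$ be the density of $(Z,Y)$ with respect to $P_Z\otimes P_Y$, and let $\kappa=\int f^2\,d(P_Z\otimes P_Y)\ge1$.

To *detach* a follower with a given law means to draw it from that law in active rounds, independently of the other arms.

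**Lemma F.1.** *Let $\delta\le1/16$. Suppose an algorithm is $\delta$-sound on all $\nu_{\mathbf a}$, and on all instances obtained from them by detaching one follower with law $Q_2$. Then, for some $\mathbf a$, we have $\mathbb P_{\nu_{\mathbf a}}(N>N_0)\ge1/2$, where*

$$
N_0=\frac{cK}v\min\Big\{\frac{\log K}{\log\kappa},\ \frac{\log(1/\delta)}{\mathrm{KL}(P_Y,Q_2)}\Big\}.
$$

*Proof.* Suppose not. Modify the algorithm so that it halts without output whenever its next round would take the total above $N_0$ queries. It then runs for at most $N_0$ rounds. It outputs 1 with probability at least $1/2-\delta\ge3/8$ under every $\nu_{\mathbf a}$. Its probability of outputting a wrong arm has not increased on any instance.

*Step 1: a rarely observed follower.* Draw the $a_i$ independently and uniformly. Let $N_i$ count the active rounds in which $i$ is queried. The set $C_t$ is chosen independently of whether round $t$ is active, so $\mathbb E\sum_iN_i\le vN_0$. Some follower $i$ therefore has $\mathbb EN_i\le2vN_0/K$.

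Put $n=16vN_0/K$. By Markov's inequality, the event

$$
\mathcal E=\{\text{the output is }1\text{ and }N_i\le n\}
$$

has probability at least $1/4$. Fix the assignments of the other followers so that this remains true on average over $a_i$.

Consider the record consisting of the algorithm's random seed and, for each round, its activity, the rewards of all arms other than $i$, and the reward of $i$ if it is queried. Stop the record just before the rewards of any round that would make $N_i>n$. This record determines $\mathcal E$.

Let $\mathbb P_a$ be the law of the record when $a_i=a$, and let $\bar{\mathbb P}=M^{-1}\sum_a\mathbb P_a$. Thus $\bar{\mathbb P}(\mathcal E)\ge1/4$. Let $\mathbb P_0$ and $\mathbb Q$ be its laws when $i$ is detached with law $P_Y$ and $Q_2$, respectively.

*Step 2: the follower looks detached.* The likelihood ratio is

$$
\mathcal L_a=\frac{d\mathbb P_a}{d\mathbb P_0}=\prod_tf(X_{a,t},X_{i,t}),
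$$

where the product runs over the at most $n$ active rounds in which a reward of $i$ is recorded.

Under $\mathbb P_0$, condition on the past and on the event that round $t$ enters this product. Then $X_{i,t}$ and the leaders' rewards are independent, with laws $P_Y$ and $P_Z$. Moreover, $\int f(z,y)P_Z(dz)=1$ for $P_Y$-almost every $y$. Hence $f(X_{a,t},X_{i,t})f(X_{a',t},X_{i,t})$ has conditional mean $1$ if $a\ne a'$, and $\kappa$ if $a=a'$.

For $a\ne a'$, the running product $\mathcal L_a\mathcal L_{a'}$ is therefore a martingale. So is $\mathcal L_a^2$ after dividing each factor by $\kappa$. The horizon is bounded, so $\mathbb E_0[\mathcal L_a\mathcal L_{a'}]=1$ and $\mathbb E_0[\mathcal L_a^2]\le\kappa^n$. Consequently

$$
\chi^2(\bar{\mathbb P},\mathbb P_0)=\frac1{M^2}\sum_{a,a'}\mathbb E_0[\mathcal L_a\mathcal L_{a'}]-1\le\frac{\kappa^n}M .
$$

We have $n\log\kappa\le16c\log K$ and $\log(M/16)\ge\frac1{15}\log K$. For $c\le1/240$, the divergence is thus at most $1/16$, and the total variation distance is at most $1/8$. It follows that $\mathbb P_0(\mathcal E)\ge1/8$.

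*Step 3: a detached follower could be optimal.* Under $\mathbb Q$, arm $i$ is the best arm, so $\mathbb Q(\mathcal E)\le\delta$. Let $\mathrm{kl}$ denote the binary relative entropy. Data processing and the chain rule give

$$
\mathrm{kl}(1/8,\delta)\le\mathrm{KL}(\mathbb P_0,\mathbb Q)\le n\,\mathrm{KL}(P_Y,Q_2)\le16c\log(1/\delta).
$$

The ratio $\mathrm{kl}(1/8,\delta)/\log(1/\delta)$ is continuous and positive on $(0,1/16]$, and it tends to $1/8$ at zero. It is therefore bounded below by a positive numerical constant. For $c$ small enough, this is a contradiction. ∎

### F.2 Proof of Theorem 6.1

Let $g=\sqrt{\log(1/\delta)/\log(K/\delta)}$ and $v=8\Delta/g\le1$. Take $Z\sim\mathrm{Ber}(1/2)$. Let $Y$ equal $Z$ with probability $1-g$, and an independent $\mathrm{Ber}(1/4)$ variable otherwise. Then $p=\mathbb EY=1/2-g/4$. Take $Q_1=\mathrm{Ber}(1/2+g/8)$ and $Q_2=\mathrm{Ber}(1/2+g/4)$. Leaders have gap $\Delta$, and followers have gap $3\Delta$.

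*Complexity.* A follower differs from its leader with probability $vg/2=4\Delta$, and their means differ by $2\Delta$. Its summand in $H_B$ is therefore at most $3/(2\Delta)$.

A leader differs from arm 1 with probability $v/2$. Its summand is at most $v/(2\Delta^2)+1/\Delta\le5/(g\Delta)$. Since $1/g\le\sqrt{1+\log K}\le\sqrt K/10$, the leaders contribute at most $K/(2\Delta)$ in total. Thus $H_B\le2K/\Delta$.

*Divergences.* For binary variables, $\kappa=1+\operatorname{corr}(Z,Y)^2$. Hence

$$
\log\kappa\le\frac{(1-g)^2}{4p(1-p)}\le\frac43(1-g^2)=\frac43\cdot\frac{\log K}{\log(K/\delta)} .
$$

The inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ gives $\mathrm{KL}(P_Y,Q_2)\le4g^2/3$.

Both terms of the minimum in Lemma F.1 are thus at least $\frac34\log(K/\delta)$. We conclude that

$$
N_0\ge c\,\frac{Kg}{\Delta}\log(K/\delta)=c\,\frac K\Delta\sqrt{\log(1/\delta)\log(K/\delta)}.\qquad∎
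$$

### F.3 Proof of Theorem 6.2

Let $v=1$, $\Delta=\sqrt{2K/h}\le1$ and $\tau=\tau(h)\le\log K$. Take $Z\sim\mathcal N(0,\tau)$ and $Y=Z-\Delta+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $Z$. Take $Q_1=\mathcal N(\Delta,1)$ and $Q_2=\mathcal N(2\Delta,1+\tau)$. All instances in Lemma F.1 are then Gaussian.

*Complexity.* A follower contributes at most $1/\Delta^2$ to $H_G$, and a leader at most $(1+\tau)/\Delta^2$. Since $M(1+\tau)\le K$, we get $H_G\le2K/\Delta^2=h$. Also $\Delta_{\min}=\Delta$ and $\sigma^2\le2(1+\tau)$, so

$$
\sigma^2/\Delta_{\min}^2\le(1+\tau)h/K\le h/K+\log K.
$$

*Divergences.* For a Gaussian pair, $\kappa=1/(1-\operatorname{corr}(Z,Y)^2)$, which here equals $1+\tau$. Moreover, $\mathrm{KL}(P_Y,Q_2)=9\Delta^2/(2(1+\tau))$. Using $\log(1+\tau)\ge\tau/(1+\tau)$, we obtain

$$
\frac{\log(1/\delta)}{\mathrm{KL}(P_Y,Q_2)}=\frac{(1+\tau)\log K}{9\tau}\ge\frac{\log K}{9\log(1+\tau)} .
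$$

Lemma F.1 therefore applies with $N_0\ge cK\log K/\log(1+\tau)$. ∎
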